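# Corners of Prior Sets and Equilibrium Existence in Gaussian Enterprising Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yang's enterprising game, each player evaluates uncertain payoffs under the most favorable member of a set of priors. Action-based equilibria always exist, while distribution-based ones may not. We study how often the latter exist when a fixed number of players have one type each, $n\to\infty$ actions each, and independent standard Gaussian utilities on a finite state space. Suppose player $i$'s prior set is a polytope with $k_i$ corners, and let $\kappa>0$ solve $\sum_i\kappa/(\kappa+k_i^2)=1$. If $\liminf \pi\log n/\kappa\ge1$, distribution-based equilibria exist with probability tending to one. When each polytope is symmetric, in that relabelings of states permute its corners transitively, this condition is also necessary. Below the threshold, the number of equilibria is then asymptotically Poisson with an explicit mean, whatever the diameters of the prior sets. For two players with symmetric polytopes and $\pi\log n/(k_1k_2)\to x\in(0,1)$, the probability of nonexistence tends to $(1-x)^{1/x}$.

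## 1 Introduction

### 1.1 Motivation

Yang [24] distinguishes two ways to play a randomized strategy under ambiguity. In an action-based equilibrium, every action a player uses is as good for him as any other action. In a distribution-based equilibrium, the lottery he commits to is as good as any other lottery. Write $\mathcal E^{\rm a}$ and $\mathcal E^{\rm d}$ for the two equilibrium sets.

For the enterprising game with finite payoff spaces, Yang proves $\mathcal E^{\rm d}\subseteq\mathcal E^{\rm a}\ne\emptyset$. He describes distribution-based equilibria as the rarer kind and obtains them under strategic complementarities. They cannot exist in all games [3, 8]. An optimist may like two actions equally well because he imagines a different favorable world for each. A lottery over the two must be judged under a single prior, and so it loses value.

How rare, then, are distribution-based equilibria, and which feature of the prior sets makes them so? One might expect the answer to depend on how much ambiguity the players perceive. For large Gaussian games with symmetric prior polytopes, it depends only on how many corners the polytopes have.

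### 1.2 Main Contributions

First, we explain why corners matter. In almost every finite enterprising game, a player who randomizes in a distribution-based equilibrium must be relying on a corner of his prior set. With Gaussian utilities and symmetric polytopes, this gives an exact measure of rarity. Each extra action in player $i$'s support divides the expected number of distribution-based equilibria, relative to action-based ones, by $k_i$.

Second, we locate the existence threshold in Gaussian games with any fixed number $N\ge2$ of players. Define $\kappa>0$ by
$$\sum_{i=1}^N\frac{\kappa}{\kappa+k_i^2}=1. \tag{1}$$
The threshold is $\pi\log n=\kappa$. Reaching it asymptotically is sufficient for all polytopes and necessary for symmetric ones. The state space and the polytopes may vary arbitrarily with $n$.

Third, for symmetric polytopes we find the limit law below the threshold. The limiting probability of existence rises continuously from $1-1/e$, the contribution of pure equilibria, to one at the threshold itself.

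### 1.3 Outline of Results

Theorem 1 is the corner property. Proposition 2 gives exact expected counts, which lead to a power series $\Lambda$ whose coefficients involve random determinants. Propositions 4 and 5 show that $\Lambda$ converges precisely below the threshold. Divergence at the threshold needs a determinant bound with only a polynomial loss, supplied by Lemma 1. Proposition 6 shows that equilibria with small supports rarely overlap, so that a large share of them can be counted by a Poisson variable. Theorems 2 and 3 combine these facts.

Section 2 reviews earlier work and Section 3 sets up the game. Section 4 compares the two equilibrium versions, and Section 5 treats existence. Special cases follow in Section 6 and conclusions in Section 7. Longer proofs are in the appendices.

## 2 Literature Survey

The distinction between the two equilibrium versions goes back to Crawford [8], whose equilibria in beliefs correspond to the action-based kind. Kajii and Ui [15] studied both versions with multiple priors. Azrieli and Teper [3] showed, under standard conditions, that distribution-based equilibria exist in every game exactly when players are uncertainty averse. Fiat and Papadimitriou [10] studied the complexity of equilibrium without expected utility. The closest precedent for Theorem 1 is due to Brautbar, Kearns, and Syed [6]. For their risk-sensitive players, a nondegenerate two-player game has no equilibrium unless it has a pure one. Our players behave similarly when their prior sets have no corners.

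Random games with expected-utility players have a long history. Goldberg, Goldman, and Newman [11] and Dresher [9] obtained the limit $1-1/e$ for the existence of pure equilibria, and Powers [20] obtained the Poisson law. The Chen–Stein method was applied to random games by Rinott and Scarsini [22] and by Hart, Rinott, and Weiss [13]. Bárány, Vempala, and Vetta [4] showed that two-player Gaussian games have small-support equilibria with high probability. Their argument uses Gaussian polytopes, whose facet counts involve powers of $\pi\log n$; see Raynaud [21].

McLennan [17] expressed the expected number of Nash equilibria through random determinants, and McLennan and Berg [18] derived two-player asymptotics. Our Proposition 2 extends McLennan's formula to sets of priors. The second moments of these determinants count, up to factorials, the block derangements of McKelvey and McLennan [16]. The surface behind (1) is where MacMahon's generating function for those numbers becomes singular; see Vidunas [23]. We need first absolute moments, which we bound from below using Kabluchko and Zaporozhets [14] and Gurvits [12].

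We know of no earlier result on the probability that a game with ambiguity-seeking players has an equilibrium.

## 3 General Formulation

### 3.1 Game Primitives

There are $N\ge2$ players, each with a single type and a finite action set $A_i$. The state space $\Omega$ is finite. An action profile $a$ gives player $i$ the vector $u_i(a)\in\mathbb R^\Omega$ of state-dependent utilities. His prior set $P_i$ is a nonempty compact convex set of probabilities on $\Omega$, and his satisfaction with $z\in\mathbb R^\Omega$ is
$$h_i(z)=\max_{\rho\in P_i}\rho\cdot z.$$
A maximizing prior is *optimistic* for $z$. A *corner* of $P_i$ is a prior that is optimistic for a nonempty open set of vectors. The corners of a polytope are its extreme points.

Given weights $q_j\in\mathbb R^{A_j}$, define for $a\in A_i$
$$Y_{i,a}(q)=\sum_{a_{-i}}u_i(a,a_{-i})\prod_{j\ne i}q_j(a_j).$$
At a mixed-strategy profile $\delta$, this is the vector of statewise expected utilities from action $a$.

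### 3.2 Equilibrium Definitions

We have $\delta\in\mathcal E^{\rm a}$ when, for each $i$, every action in the support of $\delta_i$ maximizes $h_i(Y_{i,a}(\delta))$ over $a$. We have $\delta\in\mathcal E^{\rm d}$ when each $\delta_i$ maximizes the leftmost term of
$$h_i\Big(\sum_a\delta_i'(a)Y_{i,a}(\delta)\Big)\le\sum_a\delta_i'(a)\,h_i(Y_{i,a}(\delta))\le\max_a h_i(Y_{i,a}(\delta))$$
over lotteries $\delta_i'$. A best pure action makes both inequalities tight. The first is tight exactly when one prior is optimistic for all supported actions, and the second exactly when those actions are all best. This proves the following.

**Proposition 1.** *A profile belongs to $\mathcal E^{\rm d}$ if and only if it belongs to $\mathcal E^{\rm a}$ and each player's supported actions share an optimistic prior.*

## 4 Relations between Equilibrium Versions

### 4.1 Randomization Needs Corners

The equations that make players indifferent use up all the freedom in their probabilities. None is left to make two optimistic priors coincide.

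**Theorem 1.** *Fix the action sets, the state space, and the prior sets. For Lebesgue-almost every $u$, the following holds at every action-based equilibrium. Each supported action has a unique optimistic prior, and a prior shared by two supported actions of player $i$ is a corner of $P_i$. In particular, a player whose prior set has no corner plays a pure action in every distribution-based equilibrium.*

### 4.2 Expected Numbers of Equilibria

Unless stated otherwise, the next two assumptions hold from now on.

**Assumption 1.** *Each player has $n\ge2$ actions, and all coordinates of all the vectors $u_i(a)$ are independent standard Gaussian variables.*

**Assumption 2.** *Each $P_i$ is a polytope with $k_i\ge1$ corners.*

Call $P_i$ *symmetric* if the permutations of $\Omega$ that preserve it act transitively on its corners. Examples include a single prior, the whole simplex, and the convex hull of all rearrangements of a given prior. Symmetry will always be assumed explicitly.

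Rescaling $h_i$ changes no equilibrium. We therefore divide the corners of $P_i$ by their largest Euclidean norm, call the resulting set $V_i$, and redefine $h_i(z)=\max_{v\in V_i}v\cdot z$. For a standard Gaussian $Z\in\mathbb R^\Omega$, let $H_i$ be the distribution function of $h_i(Z)$. Let $f_{i,v}$ be the density of $h_i(Z)$ restricted to the event that $v$ is optimistic, so that $H_i'=\sum_vf_{i,v}$. For $0\le r<n$, put
$$J_i(r)=\Big(\frac\pi2\Big)^{r/2}(r+1)\binom n{r+1}\int\sum_{v\in V_i}|v|^r f_{i,v}(t)^{r+1}H_i(t)^{n-r-1}\,dt. \tag{2}$$
In particular, $J_i(0)=1$.

For $m\in\mathbb Z_{\ge0}^N$, write $|m|=\sum_im_i$. Let $\mathcal E^{\rm a}_m$ and $\mathcal E^{\rm d}_m$ consist of the equilibria in which each player $i$ uses exactly $m_i+1$ actions. Let $G_m$ be the $|m|\times|m|$ matrix with zero diagonal blocks of sizes $m_1,\dots,m_N$ and independent standard Gaussian entries elsewhere. Define
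$$\mu_r=\frac{2^{r/2}\,\Gamma((r+1)/2)}{\sqrt\pi},\qquad c_m=\frac{\mathbb E|\det G_m|}{\prod_i\mu_{m_i}\sqrt{m_i+1}},\qquad c_0=1.$$
Here $\mu_r$ is the expected absolute determinant of an $r\times r$ standard Gaussian matrix.

**Proposition 2.** *For $m\in\{0,\dots,n-1\}^N$, we have $\mathbb E|\mathcal E^{\rm d}_m|=c_m\prod_iJ_i(m_i)$. If all prior sets are symmetric, then also*
$$\mathbb E|\mathcal E^{\rm d}_m|=\mathbb E|\mathcal E^{\rm a}_m|\cdot\prod_ik_i^{-m_i}.$$

Symmetry also yields a bound that covers all support sizes at once.

**Proposition 3.** *If $P_i$ is symmetric, then $J_i(r)\le\big(\pi\log(k_in)/k_i^2\big)^{r/2}$ for $0\le r<n$.*

## 5 Existence of Distribution-based Equilibria

### 5.1 A Power Series and Its Domain

For $y\in[0,\infty)^N$, write $y^m=\prod_iy_i^{m_i}$ and define
$$\Lambda(y)=\sum_mc_my^m,\qquad \Lambda_L(y)=\sum_{|m|\le L}c_my^m.$$
Let $M(y)$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $y_iy_j$, and let $\lambda(y)$ be its largest eigenvalue. If at least two coordinates of $y$ are positive, $\lambda(y)$ is the positive root of
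$$\sum_i\frac{y_i^2}{\lambda+y_i^2}=1. \tag{3}$$
Indeed, $(y_i/(\lambda+y_i^2))_i$ is then a Perron eigenvector.

**Proposition 4.** *We have $c_my^m\le\lambda(y)^{|m|/2}$, so $\Lambda(y)\le(1-\sqrt{\lambda(y)})^{-N}$ when $\lambda(y)<1$. If two sequences $y,y'$ satisfy $M(y)-M(y')\to0$ and $\limsup\lambda(y)<1$, then $\Lambda(y)-\Lambda(y')\to0$.*

On the boundary $\lambda(y)=1$, exponential estimates do not decide convergence. The next bound is precise enough to do so.

**Lemma 1.** *Fix $N\ge3$ and $y\in(0,\infty)^N$ with $\lambda(y)=1$. There is $b>0$ such that $\sum_{|m|=\ell}c_my^m\ge b/\ell$ for all large $\ell$.*

**Proposition 5.** *As $L\to\infty$, we have $\inf\{\Lambda_L(y):\lambda(y)\ge1\}\to\infty$. Hence $\Lambda(y)$ is finite if and only if $\lambda(y)<1$.*

### 5.2 Existence Derivations

Fix $N$ and consider any sequence of games with $n\to\infty$. The state space and the polytopes may depend on $n$. Put
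$$y_i=\frac{\sqrt{\pi\log n}}{k_i},\qquad\text{so that}\qquad\lambda(y)=\frac{\pi\log n}{\kappa}$$
by (1) and (3). Call player $i$ *light* if $k_i\le\log^2n$ and *heavy* otherwise. Let $\tilde y_i=y_i$ for light players and $\tilde y_i=0$ for heavy ones. Write $d_{\rm TV}$ for total variation distance.

**Proposition 6.** *For every fixed $L$ and $\beta\in(0,1)$, there are integer-valued random variables $0\le W\le|\mathcal E^{\rm d}|$ such that*
$$d_{\rm TV}\big(W,{\rm Poisson}(\mathbb EW)\big)\to0,\qquad \mathbb EW\ge(1-\beta)\Lambda_L(\tilde y)-o(1).$$

This gives a guarantee that needs no symmetry. We read $e^{-\infty}$ as zero.

**Theorem 2.** *Under Assumptions 1 and 2, with $N$ fixed and $n\to\infty$,*
$$\mathbb P(\mathcal E^{\rm d}=\emptyset)\le e^{-\Lambda(y)}+o(1).$$
*If $\liminf\pi\log n/\kappa\ge1$, then $|\mathcal E^{\rm d}|\to\infty$ in probability.*

Proposition 3 shows that symmetric polytopes do no better than this guarantee.

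**Theorem 3.** *In the setting of Theorem 2, suppose all prior sets are symmetric. Then $\mathbb P(\mathcal E^{\rm d}=\emptyset)=e^{-\Lambda(y)}+o(1)$, and*
$$\mathbb P(\mathcal E^{\rm d}\ne\emptyset)\to1\quad\text{if and only if}\quad\liminf\frac{\pi\log n}{\kappa}\ge1.$$
*If $\limsup\pi\log n/\kappa<1$, then $d_{\rm TV}\big(|\mathcal E^{\rm d}|,{\rm Poisson}(\Lambda(y))\big)\to0$.*

Any corner counts can be realized by symmetric sets, such as convex hulls of $k_i$ point masses. Thus $e^{-\Lambda(y)}$ is asymptotically the worst probability of nonexistence among all polytopes with the given counts.

## 6 Special Cases

### 6.1 Two Players

For $N=2$, we have $\kappa=k_1k_2$. The matrix $G_m$ is singular unless $m=(r,r)$, in which case $\mathbb E|\det G_m|=\mu_r^2$ and $c_m=1/(r+1)$. With $x=y_1y_2<1$, it follows that
$$\Lambda(y)=\sum_{r\ge0}\frac{x^r}{r+1}=-\frac{\log(1-x)}x.$$

**Corollary 1.** *Under Assumption 1, let two players have symmetric prior polytopes, and suppose $n\to\infty$ and $\pi\log n/(k_1k_2)\to x$. Then*
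$$\mathbb P(\mathcal E^{\rm d}=\emptyset)\to\begin{cases}1/e,&x=0,\\(1-x)^{1/x},&0<x<1,\\0,&1\le x\le\infty.\end{cases}$$

### 6.2 Neighborhoods of the Uniform Prior

If all $k_i$ equal $k$, then $\kappa=k^2/(N-1)$. Let $\bar\rho$ be uniform on $K\ge3$ states, and give all players the same neighborhood of $\bar\rho$.

The contamination set $\{(1-\varepsilon)\bar\rho+\varepsilon\rho:\rho\text{ a prior}\}$ is symmetric with $K$ corners for every $\varepsilon\in(0,1]$. Its threshold is $(N-1)\pi\log n=K^2$. The threshold is therefore the same for complete ignorance and for a positive $\varepsilon$ that vanishes arbitrarily fast. This is compatible with the upper hemi-continuity studied in [24], which allows equilibria to disappear under small perturbations.

A total variation ball of radius $\varepsilon\in(0,1/K]$ is symmetric with $K(K-1)$ corners, each moving mass $\varepsilon$ from one state to another. Its threshold is $(N-1)\pi\log n=K^2(K-1)^2$.

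A Euclidean ball of positive radius inside the simplex has no corners. By Theorem 1, its distribution-based equilibria are almost surely the pure Nash equilibria for the payoffs $h_i(u_i(a))$. These payoffs are independent, with a continuous law for each player, so Dresher's theorem [9] applies. The same reasoning gives the following.

**Corollary 2.** *Keep Assumption 1, but let the prior sets be compact convex sets without corners. For fixed $N$ and $n\to\infty$, we have $\mathbb P(\mathcal E^{\rm d}\ne\emptyset)\to1-1/e$.*

With $K$ fixed, the limiting probability of existence is thus one for the first two neighborhoods and $1-1/e$ for the third, however small they are.

## 7 Concluding Remarks

In the games studied here, the shape of an optimist's prior set governs whether he can randomize in equilibrium. Choosing between a contamination set and a smooth ball can change the existence prediction even when the two sets are very close.

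Our probabilistic results assume one type per player, equally many actions, and independent Gaussian utilities. We have not estimated convergence rates, and the necessity of the threshold is proved only for symmetric polytopes. Several types per player, and the exact behavior of asymmetric polytopes, remain to be studied.

# Appendices

Throughout, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $\bar\Phi=1-\Phi$.

## A Proofs for Section 4

**Proof of Theorem 1.** Fix supports $S=(S_i)$. The profiles with these supports form a set $\Delta_S$ of dimension $\ell=\sum_i(|S_i|-1)$. Let $B(u)\subseteq\Delta_S$ contain the profiles, equilibria or not, at which the uniqueness or corner assertion fails.

Almost every $z$ has a unique optimistic prior, since the convex function $h_i$ is differentiable almost everywhere. If $\rho$ is not a corner, the vectors for which it is optimistic form a convex set with empty interior, which is null. For fixed $\delta$, the linear map $u\mapsto(Y_{i,a}(\delta))_{i,a}$ is onto. Hence $\delta\notin B(u)$ for almost every $u$.

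The condition $\delta\in B(u)$ is Borel, because corners are countable and the optimistic prior is continuous on the Borel set where it is unique. By Fubini's theorem, $B(u)$ is null for almost every $u$. If $\ell=0$, it is empty and we are done.

Otherwise, let $u+b$ be obtained by adding a constant $b_{i,a}$ to player $i$'s utilities whenever he plays $a$. This changes no optimistic prior, so $B(u+b)=B(u)$. Fix $a_i^0\in S_i$. A profile $\delta\in\Delta_S$ can be an action-based equilibrium of $u+b$ only if
$$b_{i,a}-b_{i,a_i^0}=h_i(Y_{i,a_i^0}(\delta))-h_i(Y_{i,a}(\delta))\qquad\text{for all }i\text{ and }a\in S_i\setminus\{a_i^0\},$$
where $Y$ is computed from $u$. The right sides define a Lipschitz map from $\Delta_S$ to $\mathbb R^\ell$, which sends null sets to null sets.

Let $X$ be the set of utilities having an action-based equilibrium in $B(u)$. It is a projection of a Borel set and so is Lebesgue measurable. We have shown that $u+b\notin X$ for almost every $(u,b)$. Some translate of $X$ is therefore null, and so is $X$. There are finitely many $S$, and the last assertion follows from Proposition 1. ∎

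**Proof of Proposition 2.** Fix $S$ with $|S_i|=m_i+1$. Positive homogeneity of the $h_i$ lets us replace $\delta_i$ by $q_i=\delta_i/|\delta_i|$. Then $q$ ranges over a product $Q_S$ of open positive orthants of unit spheres. The factor of dimension $r$ has volume $(\pi/2)^{r/2}/\mu_r$.

At each $q$, complete $q_j$ to an orthonormal basis of $\mathbb R^{S_j}$ by Gram–Schmidt. For $\theta=(\theta_j)$ with $\theta_j\in\mathbb R^{S_j}$ orthogonal to $q_j$, multilinearity gives
$$Y_{i,a}(q+\theta)=Y_{i,a}(q)+\sum_e\theta^eZ_{i,a,e}. \tag{A.1}$$
Here $\theta^e$ runs over the nonconstant monomials containing at most one coordinate of each $\theta_j$, $j\ne i$. Tensor products of orthonormal bases are orthonormal. Hence all the $Y_{i,a}(q)$ and $Z_{i,a,e}$ are independent standard Gaussian vectors.

Call player $i$ *mixing* if $m_i\ge1$. Assign each mixing player a label $v_i\in V_i$. Project the vector $(v_i\cdot Y_{i,a}(q)/|v_i|)_{a\in S_i}$ onto the subspace of vectors with zero sum, and let $F_i(q)\in\mathbb R^{m_i}$ be its coordinates in a fixed orthonormal basis. Then $F(q)=(F_i(q))_i$ is standard Gaussian in $\mathbb R^{|m|}$. By (A.1), its derivative $DF(q)$ has the law of $G_m$ and is independent of all the $Y_{i,a}(q)$.

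The field $F$ is smooth and nondegenerate at each point. The weighted Kac–Rice formula [2, Theorems 6.2 and 6.4, Proposition 6.5] therefore states that
$$\mathbb E\sum_{q:F(q)=0}g(q,u)=(2\pi)^{-|m|/2}\int_{Q_S}\mathbb E\big[\,|\det DF(q)|\,g(q,u)\mid F(q)=0\big]\,dq \tag{A.2}$$
for bounded continuous $g\ge0$. Both sides define finite measures in $(q,u)$, so it holds for Borel $g\ge0$ as well. For $m=0$ it is trivial.

Let $g$ indicate that all supported actions are best and each label is optimistic for its player's supported actions. By Proposition 1 and Theorem 1, summing over labels almost surely counts each distribution-based equilibrium once.

Consider a mixing player, drop his index, and write $r=m_i$. We have
$$f_v(t)=|v|^{-1}\phi(t/|v|)\,\gamma_v(t),\qquad\gamma_v(t)=\mathbb P(v\text{ is optimistic for }Z\mid v\cdot Z=t).$$
Given $F(q)=0$, the common value $\zeta$ of $v\cdot Y_a(q)/|v|$ on his support has density $\sqrt{r+1}\,(2\pi)^{r/2}\phi(\zeta)^{r+1}$. The components orthogonal to $v$, and the vectors of unused actions, are unaffected. Substituting $t=|v|\zeta$, his conditions hold with probability
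$$\sqrt{r+1}\,(2\pi)^{r/2}\int|v|^rf_v(t)^{r+1}H(t)^{n-r-1}\,dt.$$
For a player who does not mix, the probability is $1/n$. These events are independent across players and independent of $DF(q)$. Multiplying by the volume of $Q_S$ and summing over labels and supports proves the first formula.

For action-based equilibria with symmetric prior sets, give every supported action of a mixing player its own label $v_{i,a}$, and form $F_i$ from $(v_{i,a}\cdot Y_{i,a}(q))_a$. All labels are unit vectors and $f_{i,v}$ does not depend on $v$. Each labeling thus contributes the same amount as above, but there are $k_i^{m_i+1}$ of them in place of $k_i$. ∎

**Proof of Proposition 3.** Drop the index $i$. Symmetry gives $|v|=1$ and $f_v=\gamma\phi=H'/k$ for a common function $\gamma$. If $Z^\perp$ is the component of $Z$ orthogonal to $v$, then
$$\gamma(t)=\mathbb P\big(w\cdot Z^\perp\le t(1-w\cdot v)\text{ for all }w\in V\big).$$
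This is nondecreasing in $t$, a fact also used for Gaussian maxima in [7]. Consequently,
$$k\gamma(t)\bar\Phi(t)\le1-H(t)\le k\bar\Phi(t).$$
The number $s=\phi(t)/\bar\Phi(t)$ is the mean of a standard Gaussian $\zeta$ given $\zeta>t$. Jensen's inequality gives $e^{s^2}\le\mathbb E[e^{s\zeta}\mid\zeta>t]\le e^{s^2/2}/\bar\Phi(t)$. Thus
$$\frac{H'(t)}{1-H(t)}\le s\le\sqrt{2\log\frac{k}{1-H(t)}}.$$

Substitute $x=1-H(t)$ in (2). We obtain
$$J(r)\le(\pi/k^2)^{r/2}\,\mathbb E\big[(\log(k/U))^{r/2}\big],$$
where $U$ has density $(r+1)\binom n{r+1}x^r(1-x)^{n-r-1}$ on $(0,1)$. Direct integration gives $\mathbb EU^{-r}=\binom nr\le n^r$. With $b=\log(kn)>1/2$, we have $\log(k/U)=b-\log(nU)\le b\,(nU)^{-1/b}$. Another use of Jensen's inequality yields
$$\mathbb E\big[(\log(k/U))^{r/2}\big]\le b^{r/2}\big(\mathbb E(nU)^{-r}\big)^{1/(2b)}\le b^{r/2}.\qquad∎$$

## B Proofs for Section 5

**Proof of Proposition 4.** Expanding the determinant shows that $\mathbb E(\det G_m)^2$ counts the permutations that avoid the diagonal blocks. This count equals $D_m\prod_im_i!$, where $D_m$ is the coefficient of $z^m$ in $\prod_i(\sum_{j\ne i}z_j)^{m_i}$. The recursion $\mu_{r+2}=(r+1)\mu_r$ gives $(r+1)\mu_r^2\ge r!$ by induction. Hence $c_m^2\le D_m$.

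For positive $y$, evaluate the polynomial at $p_i=y_i^2/(\lambda+y_i^2)$, where $\lambda=\lambda(y)$. These numbers sum to one by (3), so
$$D_m\le\prod_i\Big(\frac{1-p_i}{p_i}\Big)^{m_i}=\lambda^{|m|}y^{-2m}.$$
The bound for other $y$ follows by continuity.

If $c_m\ne0$, a permutation avoiding the diagonal blocks expresses $y^{2m}$ as a fixed product of entries of $M(y)$. All entries are at most $\lambda(y)$. For the two sequences in the statement, each difference $c_m(y^m-y'^m)$ therefore tends to zero. Since $\lambda(y)-\lambda(y')\to0$, the first bound lets us apply dominated convergence. ∎

**Proof of Lemma 1.** Implied constants depend only on $N$ and $y$. Put
$$p_i=\frac{y_i^2}{1+y_i^2},\qquad\alpha=\frac1{\sum_ip_i(1-p_i)},\qquad w^0_{ij}=\frac{p_j}{1-p_i}\quad(i\ne j).$$
By (3), $w^0$ is a stochastic matrix when its diagonal is set to zero. There are $\gtrsim\ell^{(N-1)/2}$ vectors $m$ with $|m|=\ell$ and $|m_i-\alpha\ell p_i(1-p_i)|\le\sqrt\ell$ for all $i$. It suffices to prove $c_my^m\gtrsim\ell^{-(N+1)/2}$ for each of them.

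*Reduction to a volume.* We use two published results. For compact convex sets $K_1,\dots,K_\ell\subseteq\mathbb R^\ell$, let $\mathcal V$ be the coefficient of $x_1\cdots x_\ell$ in ${\rm Vol}(\sum_sx_sK_s)$. Gurvits [12, Theorem 2.1] proves
$$\mathcal V\ge\frac{\ell!}{\ell^\ell}\inf_{x>0}\frac{{\rm Vol}(\sum_sx_sK_s)}{\prod_sx_s}.$$
Also, suppose a square matrix has independent centered Gaussian rows with covariances $\Sigma_s$, and $K_s$ is the image of the unit ball under $\Sigma_s^{1/2}$. Its expected absolute determinant is then $(2\pi)^{-\ell/2}\mathcal V$ [14, Corollary 1.2]. Singular covariances are covered by continuity.

Write $\mathbb R^\ell=\bigoplus_j\mathbb R^{m_j}$, and let $B_i$ be the unit ball of the subspace $\{z_i=0\}$. For $G_m$, the list $(K_s)$ contains $m_i$ copies of $B_i$. Let $t_i$ be the sum of their coefficients $x_s$. The arithmetic–geometric mean inequality gives
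$$\mathbb E|\det G_m|\ge(2\pi)^{-\ell/2}\frac{\ell!}{\ell^\ell}\prod_im_i^{m_i}\cdot\inf_{t>0}\frac{{\rm Vol}(\sum_it_iB_i)}{t^m}. \tag{B.1}$$

*Products of balls inside the sum.* Fix $t>0$. For any stochastic matrix $w$ with zero diagonal, $\sum_it_iB_i$ contains the product of the balls in $\mathbb R^{m_j}$ with radii $\varrho_j(w)=\sum_{i\ne j}t_i\sqrt{w_{ij}}$.

Since $N\ge3$, taking row sums maps the symmetric matrices with zero diagonal onto $\mathbb R^N$. We can thus choose such a matrix $g$ with row sums $m_i$ and off-diagonal entries $g_{ij}=\alpha\ell p_ip_j+O(\sqrt\ell)>0$. The stochastic matrix $w^1_{ij}=g_{ij}/m_i$ is within $O(\ell^{-1/2})$ of $w^0$. Apply the arithmetic–geometric mean inequality to $\varrho_j$ with weights $g_{ij}/m_j$. By the symmetry of $g$,
$$\prod_j\varrho_j(w)^{m_j}\ge t^m\prod_{i\ne j}\big(\sqrt{w_{ij}}/w^1_{ij}\big)^{g_{ij}}.$$

If $w=w^0+O(\ell^{-1/2})$, then $\sum_{j\ne i}g_{ij}\log(w_{ij}/w^0_{ij})=O(1)$. To see this, write $g_{ij}=m_iw^0_{ij}+O(\sqrt\ell)$, expand the logarithm, and use $\sum_j(w_{ij}-w^0_{ij})=0$. The same estimate applies to $w^1$. For these $w$, therefore,
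$$\prod_j\varrho_j(w)^{m_j}\gtrsim t^m\prod_{i\ne j}(w^0_{ij})^{-g_{ij}/2}=t^my^{-m}. \tag{B.2}$$

*Disjoint shells.* Choose $i$ with $t_i$ largest. Perturb only row $i$ of $w^0$, by vectors in $(2N/\ell)\mathbb Z^{N-1}$ with zero sum and entries at most $\ell^{-1/2}$ in absolute value. This gives $\gtrsim\ell^{(N-2)/2}$ matrices $w$. For any two of them, some radius $\varrho_j$ differs by at least $Nt_i/\ell$, while all radii are at most $(N-1)t_i$. The sets
$$\{z:(1-1/\ell)\varrho_j(w)<|z_j|\le\varrho_j(w)\text{ for all }j\}$$
are consequently disjoint. Each fills a fraction $\prod_j(1-(1-1/\ell)^{m_j})\gtrsim1$ of its product of balls.

The unit ball in $\mathbb R^r$ has volume $(2\pi)^{r/2}\mu_r/r!$. By (B.2), uniformly in $t$,
$${\rm Vol}\Big(\sum_it_iB_i\Big)\gtrsim\ell^{(N-2)/2}\,t^my^{-m}(2\pi)^{\ell/2}\prod_j\frac{\mu_{m_j}}{m_j!}.$$
Now (B.1) and Stirling's formula give $y^m\,\mathbb E|\det G_m|\gtrsim\ell^{-1/2}\prod_j\mu_{m_j}$. This is the required bound on $c_my^m$. ∎

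**Proof of Proposition 5.** By scaling, it suffices to consider $\lambda(y)=1$. If the claim fails, there are vectors $y^{(L)}$ with $\lambda(y^{(L)})=1$ and $\Lambda_L(y^{(L)})$ bounded. Pass to a subsequence converging in $[0,\infty]^N$. If the limit is finite and has at least three positive coordinates, Fatou's lemma contradicts Lemma 1 applied to those coordinates.

Otherwise, after relabeling, $y_1^{(L)}y_j^{(L)}\to b_j$ for $j\ge2$ along a further subsequence, with $\sum_jb_j^2=1$. For a finite limit, (3) forces exactly two positive coordinates, with product one. If $y_1^{(L)}\to\infty$, the assertion follows on multiplying
$$\sum_{j\ge2}\frac{y_j^2}{1+y_j^2}=\frac1{1+y_1^2}$$
by $y_1^2$.

Let $s$ of the $b_j$ be positive. Consider $m$ with $m_1=\sum_{j\ge2}m_j=r$ and with $m_j=0$ whenever $b_j=0$. Up to sign, $\det G_m$ is a product of two independent $r\times r$ Gaussian determinants. Hence $\mathbb E|\det G_m|=\mu_r^2$. Since $\mu_r\asymp\sqrt{r!}\,(r+1)^{-1/4}$,
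$$\lim_Lc_m(y^{(L)})^m\gtrsim(r+1)^{-(3+s)/4}\sqrt{\nu_m},\qquad\nu_m=r!\prod_{j\ge2}\frac{b_j^{2m_j}}{m_j!}.$$
For fixed $r$, the multinomial probabilities $\nu_m$ sum to one and are $O((r+1)^{-(s-1)/2})$. So $\sum_m\sqrt{\nu_m}\gtrsim(r+1)^{(s-1)/4}$, and these terms contribute $\gtrsim1/(r+1)$. Summing over $r$ again contradicts Fatou's lemma. The last assertion follows with Proposition 4. ∎

**Proof of Proposition 6.** Fix a small $\varepsilon>0$. Constants may depend on $N$, $L$, and $\varepsilon$, and $\tilde O$ hides fixed powers of $\log n$. We take $n$ large.

*Step 1: the equilibria to be counted.* Define $\tau$ and $\tau_i$ by
$$\bar\Phi(\tau)=1-H_i(\tau_i)=\frac{\log n}n.$$
Then $\tau\sim\sqrt{2\log n}$ and $e^{-\tau^2/2}=\tilde O(1/n)$. Since $V_i$ contains a unit vector, $H_i\le\Phi$ and $\tau_i\ge\tau$. Put
$$R=(\log n)^{1/10},\qquad V_i^+=\{v\in V_i:|v|^2\ge1-(\log n)^{-1/2}\}.$$

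We consider only supports $S$ with $|m|\le L$ on which no heavy player mixes. Call $q\in Q_S$ a *candidate* if each light player's supported actions are best, with $h_i(Y_{i,a}(q))\ge\tau_i$, and there are labels $v_i\in V_i^+$, optimistic for all supported actions of the respective mixing players, such that:

1. Every supported coordinate of $q$ is at least $\varepsilon$.
2. We have $|DF(q)\theta|\ge\varepsilon|\theta|$ for all tangent vectors $\theta$, and $|v_i\cdot Z_{i,a,e}|\le|v_i|/\varepsilon$.
3. We have $|(w-v_i)\cdot Z|\le R|w-v_i|$ for all $w\in V_i$, whenever $Z$ is one of the $Z_{i,a,e}$ or the component of $Y_{i,a}(q)$ orthogonal to $v_i$.

In conditions 2 and 3, $i$ ranges over mixing players and $a$ over $S_i$. Candidacy depends only on the light players' utilities. A candidate is *good* if each heavy player's action is also best, with $h_i(Y_{i,a}(q))\ge\tau_i$. Good candidates are distribution-based equilibria. Let $I_S$ indicate that $Q_S$ contains one, and put $W=\sum_SI_S$.

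*Step 2: the mean number of good candidates.* First ignore conditions 1–3. The computation following (A.2) gives the mean $c_m\prod_iJ_i^+(m_i)$ for each $m$. Here $J_i^+$ is (2) restricted to $t\ge\tau_i$ and, for a mixing player, to $v\in V_i^+$. Clearly $J_i^+(0)=1-(1-\log n/n)^n\to1$.

For a mixing player, drop the index and restrict further to
$$\frac1{n\log n}\le1-H(t)<\frac{\log n}n.$$
The function $h$ is 1-Lipschitz, so Gaussian isoperimetry [5] gives $\Phi^{-1}(H(t+s))\ge\Phi^{-1}(H(t))+s$ for $s\ge0$. Almost everywhere on our range,
$$H'(t)\ge\phi(\Phi^{-1}(H(t)))\ge\tau(1-H(t)).$$
For $v\notin V^+$ and $t\ge\tau$,
$$f_v(t)\le|v|^{-1}\phi(t/|v|)\le\exp\Big(-\frac{\tau^2}2\big(1+(\log n)^{-1/2}\big)\Big).$$
Since $k\le\log^2n$, these densities sum to $o(H'(t))$, uniformly on the range. For $1\le r\le L$, the power mean inequality now yields
$$\sum_{v\in V^+}|v|^rf_v^{r+1}\ge(1-o(1))k^{-r}(H')^{r+1}\ge(1-o(1))(\tau/k)^r(1-H)^rH'.$$
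The variable $U$ from the proof of Proposition 3 lies between $1/(n\log n)$ and $\log n/n$ with probability tending to one. Hence $J_i^+(r)\ge(1-o(1))y_i^r$.

In (A.2), condition 1 only restricts $q$, and condition 2 only involves the independent standard Gaussians $v_i\cdot Z_{i,a,e}/|v_i|$. When $c_m>0$, imposing both multiplies the mean by a factor depending only on $m$ and $\varepsilon$. This factor tends to one as $\varepsilon\downarrow0$.

To bound the loss from condition 3, discard all optimality requirements in (A.2). Retain only the level requirements: $v_i\cdot Y_{i,a}(q)\ge\tau_i$ for mixing players and $h_i(Y_{i,a}(q))\ge\tau_i$ for the others. Given $F(q)=0$, these have probability $\tilde O(n^{-\sum_i|S_i|})$ and are independent of $DF(q)$ and of the vectors in condition 3. That condition fails with probability $\tilde O(e^{-R^2/2})$ by a union bound. Applying Cauchy–Schwarz to the determinant and summing over supports and labels bounds the loss by $\tilde O(e^{-R^2/4})=o(1)$.

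For $\varepsilon$ small enough, the mean number of good candidates is thus at least $(1-\beta)\Lambda_L(\tilde y)-o(1)$.

*Step 3: candidates are separated.* We claim there is a constant $\eta\in(0,1)$ such that any distinct candidates $q,q'$ satisfy
$$q_j\cdot q'_j\le1-\eta\quad\text{for some }j. \tag{B.3}$$
By condition 1, this holds for every $j$ whose two supports differ.

Suppose all supports agree, and write $q_j'/(q_j\cdot q_j')=q_j+\theta_j$ with $\theta_j\perp q_j$. As $q_j\cdot q_j'=(1+|\theta_j|^2)^{-1/2}$, it suffices to bound $|\theta|$ away from zero. Assume $0<|\theta|\le1$.

For a mixing player $i$ and $a\in S_i$, let $v$ be his label at $q$. Put $Y=Y_{i,a}(q)$, $Y'=Y_{i,a}(q+\theta)$, and $t=v\cdot Y\ge\tau$. Let $w\in V_i$ be optimistic for $Y'$. By (A.1) and condition 3,
$$0\le(w-v)\cdot Y'\le\frac t{2|v|^2}\big(|w|^2-|v|^2-|w-v|^2\big)+O(R).$$
Thus $|w-v|^2\le(\log n)^{-1/2}+O(R/\tau)$, and so $R|w-v|=o(1)$. Since $(w-v)\cdot Y\le0$, condition 3 also gives
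$$0\le h_i(Y')-v\cdot Y'\le(w-v)\cdot(Y'-Y)=o(1)|\theta|.$$
Because $q'$ is a candidate, $h_i(Y')$ is the same for all $a\in S_i$. Therefore $|F(q+\theta)|=o(1)|\theta|$, where $F$ is extended by its defining formula. But $F(q)=0$, so (A.1) and condition 2 give $|F(q+\theta)|\ge\varepsilon|\theta|-O(|\theta|^2)$. This proves (B.3). In particular, each $Q_S$ contains only $O(1)$ candidates.

*Step 4: overlapping pairs are unlikely.* Write $S\sim S'$ when $S_j\cap S_j'=\emptyset$ for at most one player $j$. For such supports, possibly equal, we claim that
$$\mathbb P(\text{there are distinct good }q\in Q_S,\ q'\in Q_{S'})=\tilde O\big(n^{-\sum_i|S_i\cup S_i'|-\eta/2}\big). \tag{B.4}$$
Given such a pair, choose $j$ satisfying (B.3), taking the player with disjoint supports if there is one. Any other player $i^*$ has an action $a^*\in S_{i^*}\cap S'_{i^*}$, and
$$0\le\chi:=\prod_{l\ne i^*}q_l\cdot q_l'\le1-\eta.$$
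There are $O(1)$ choices of $(i^*,a^*)$, so we may fix one.

For light $i$ and $a\in S_i\cup S_i'$, consider the array of vectors $u_i(a,a_{-i})$ with $a_{-i}\in\prod_{l\ne i}(S_l\cup S'_l)$. Project each vector onto ${\rm span}(v,v')$, and let $\xi_{i,a}$ be the largest Euclidean norm of the projected array over $v,v'\in V_i$. The $\xi_{i,a}$ are independent. Each is a maximum of at most $\log^4n$ chi variables of bounded dimension, so
$$\mathbb P(\xi_{i,a}\ge x)=\tilde O(e^{-x^2/2})\qquad(\tau\le x\le2\tau).$$

The number $v\cdot Y_{i,a}(q)$ is the inner product of the array with $v\otimes\bigotimes_{l\ne i}q_l$, a tensor of norm at most one. The pair $q,q'$ therefore forces every $\xi_{i,a}\ge\tau$. If $i^*$ is light, add the two tensors that certify the satisfaction of $a^*$ at $q$ and at $q'$. Their sum has squared norm at most $4-2\eta$ and inner product at least $2\tau$ with the array. Hence $\xi_{i^*,a^*}^2\ge(1+\eta/2)\tau^2$. Each light player's action thus costs a factor $\tilde O(1/n)$, with an extra $n^{-\eta/2}$ if $i^*$ is light.

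Now condition on the light players' utilities. This fixes $O(1)$ candidate pairs, of which we keep those with $\chi\le1-\eta$. For each, the level requirement costs at most $\log n/n$ for every distinct action of a heavy player, independently. If $i^*$ is heavy, $Y_{i^*,a^*}(q)$ and $Y_{i^*,a^*}(q')$ are jointly Gaussian standard vectors with cross-covariance $\chi I$. For such vectors $Z,Z'$ and any Borel set $B$, hypercontractivity [19] gives
$$\mathbb P(Z\in B,\ Z'\in B)\le\mathbb P(Z\in B)^{2/(1+\chi)}.$$
The action $a^*$ then costs at most $(\log n/n)^{1+\eta/2}$. This proves (B.4). The same argument for one support gives $\mathbb EI_S=\tilde O(n^{-\sum_i|S_i|})$.

*Step 5: Poisson approximation.* The variable $I_S$ depends only on utilities $u_i(a,a_{-i})$ with $a_{-i}\in\prod_{j\ne i}S_j$. If $S'\not\sim S$, two players have disjoint supports, so these index sets for $S$ and $S'$ are disjoint for every $i$. Thus $I_S$ is independent of the family $(I_{S'})_{S'\not\sim S}$. Under this independence, the Chen–Stein bound [1, Theorem 1] gives
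$$d_{\rm TV}\big(W,{\rm Poisson}(\mathbb EW)\big)\le2\sum_{S\sim S'}\mathbb EI_S\,\mathbb EI_{S'}+2\sum_{S\sim S',\,S\ne S'}\mathbb E[I_SI_{S'}].$$
The first sum is $\tilde O(1/n)$, because related supports share an action. The second is $\tilde O(n^{-\eta/2})$ by (B.4), because there are $O(n^{\sum_i|S_i\cup S_i'|})$ pairs with given union sizes.

Finally, Step 3 and (B.4) with $S=S'$ show that $\mathbb EW$ differs from the mean number of good candidates by $o(1)$. Step 2 completes the proof. ∎

**Proof of Theorem 2.** Every entry of $M(y)-M(\tilde y)$ is at most $\pi/\log n$. Hence $\lambda(\tilde y)=\lambda(y)+o(1)$.

Suppose $\liminf\lambda(y)\ge1$. For each fixed $L$ and large $n$, homogeneity gives
$$\Lambda_L(\tilde y)\ge\min\{1,\lambda(\tilde y)\}^{L/2}\inf_{\lambda(z)=1}\Lambda_L(z).$$
By Propositions 5 and 6, we can make $\liminf\mathbb EW$ as large as we wish. Since $W$ is asymptotically Poisson and $W\le|\mathcal E^{\rm d}|$, it follows that $|\mathcal E^{\rm d}|\to\infty$ in probability.

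Suppose instead that $\limsup\lambda(y)<1$. By Proposition 4, $\Lambda(y)$ is bounded, $\Lambda(\tilde y)=\Lambda(y)+o(1)$, and the tails of the series are uniformly small. For each $\beta$, we can therefore choose $L$ so that
$$\mathbb EW\ge\Lambda(y)-C\beta-o(1), \tag{B.5}$$
with $C$ independent of $\beta$. Now $\mathbb P(\mathcal E^{\rm d}=\emptyset)\le e^{-\mathbb EW}+o(1)$, and we let $\beta\downarrow0$.

Every subsequence has a further subsequence of one of these two kinds. The asserted inequality follows in general. ∎

**Proof of Theorem 3.** Suppose $\limsup\lambda(y)<1$, and put $\bar y_i=\sqrt{\pi\log(k_in)}/k_i$. For light players, $\bar y_i/y_i\to1$. The function $\log(kn)/k^2$ decreases for $k\ge1$. So $\bar y_i=O((\log n)^{-3/2})$ for heavy players, and $\bar y_i\le\sqrt{\pi\log n}$ for all players. As the entries of $M(y)$ are bounded, $M(\bar y)-M(y)\to0$. Propositions 2, 3, and 4 give
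$$\mathbb E|\mathcal E^{\rm d}|\le\Lambda(\bar y)=\Lambda(y)+o(1).$$

Take $W$ as in (B.5). Since $|\mathcal E^{\rm d}|-W$ is a nonnegative integer, both $\mathbb P(W\ne|\mathcal E^{\rm d}|)$ and $|\mathbb EW-\Lambda(y)|$ are at most $C\beta+o(1)$. The distance between two Poisson laws is at most the difference of their means. Letting $\beta\downarrow0$ proves the Poisson approximation.

In this regime, $\mathbb P(\mathcal E^{\rm d}=\emptyset)=e^{-\Lambda(y)}+o(1)$ stays bounded away from zero. When $\liminf\lambda(y)\ge1$, both $\mathbb P(\mathcal E^{\rm d}=\emptyset)$ and $e^{-\Lambda(y)}$ tend to zero, by Theorem 2 and the scaling bound in its proof. Passing to subsequences proves the remaining assertions. ∎
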